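# EQUILIBRIUM ASSIGNMENT OF INDIVISIBLE DEMANDS IN TRANSIT NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A transit equilibrium may divide each demand among several shortest hyperpaths. We ask how closely its arc flows can be reproduced when every passenger, or every party of size at most $d$, must be given a single shortest hyperpath. For a network with $m$ arcs, one destination, fixed frequencies and positive costs, there is a random assignment of this kind whose mean is the equilibrium flow and whose variance on every arc is $O(d^2\log m)$. This order is best possible, even for individual passengers sharing one origin. The largest deviation over all arcs can be held to $O(d\log^{3/2}m)$. When $d$ is small enough relative to the equilibrium flows it can be held to $O(d\log m)$, which is again best possible.

Keywords : transit network, hyperpath, equilibrium flow, unsplittable flow, discrepancy.

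## 1. INTRODUCTION

One difficulty in turning a transit equilibrium into travel advice is that the equilibrium treats demand as infinitely divisible, whereas advice is given to whole passengers or whole zones.

Consider a journey planner which must recommend one hyperpath to each of its users, that is, one set of attractive lines at every stop the user may reach. Each recommendation should be shortest at the equilibrium costs. Together, the recommendations should induce mean arc flows close to the equilibrium flows. How close can they be?

For a road network with one destination and individual travellers, the integrality theorem for network flows gives an error below one on every arc. For parties of unequal sizes at most $d$, Dinitz, Garg and Goemans (1999) showed that no arc need be overloaded by more than $d$. Morell and Skutella (2022) conjectured the corresponding two-sided bound for acyclic networks, which Bérczi, Liu, Reis and Tarnawski (2026) disproved. The best general two-sided bound known to us is $O(d\log K)$ for $K$ parties (arXiv:2612.31717, 2026).

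The transit model grew out of the common lines problem of Chriqui and Robillard (1975). It was extended to networks through the strategies of Spiess and Florian (1989) and the hyperpaths of Nguyen and Pallottino (1985), who showed that the resulting equilibrium has the same form as the road equilibrium. The rounding results above do not carry over. A shortest hyperpath must divide its flow among the attractive lines in proportion to their frequencies, and a passenger confined to one of its paths generally waits longer. One may draw the hyperpaths independently (Raghavan and Thompson, 1987), but the variance on an arc can then grow in proportion to its flow. We have not found the question treated in the transit literature.

This paper answers it for one destination, fixed frequencies and positive costs. With $m$ the number of arcs, the results are as follows.

- The equilibrium can be reproduced without bias and with variance at most $\frac34(1+\ln m)d^2$ on every arc, whatever the total demand (Theorem 6).
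- The largest error can be held to $O(d\log^{3/2}m)$ (Theorem 7), and to $2(1+\ln m)d$ when the parties are small enough (Theorem 8).
- With one origin and individual passengers, both the mean square error and the largest overload can be forced to be of order $\log m$ (Theorem 4). Thus Theorems 6 and 8 are optimal up to constant factors, and the constant bound of Dinitz, Garg and Goemans fails for shortest hyperpaths.

For parties of arbitrary size, a factor $\sqrt{\log m}$ remains between our bounds on the largest error. In the special case of road networks, Theorem 7 is not claimed to improve on the known bound.

Several tools come from discrepancy theory. The link between minors and rounding errors was developed by Lovász, Spencer and Vesztergombi (1986), Matoušek (2013), and Jiang and Reis (2022). Their results concern a fixed matrix and a fixed grid. Here the flows attainable at a stop depend on all the choices made upstream, so the grid is revealed only as the rounding proceeds. We deal with this by a version of the Gram-Schmidt walk of Bansal, Dadush, Garg and Lovett (2019), run in topological order and analyzed with a basis chosen after the run. The lower bound places inside a transit network the Haar system, whose discrepancy was studied by Kunisky (2023) and by Li and Nikolov (2024).

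Section two states the problem and establishes a substitute for total unimodularity. Section three gives the lower bound, and section four gives the rounding algorithm and the upper bounds. All proofs are deferred to the appendix.

## 2. HYPERPATHS AND UNSPLIT ASSIGNMENTS

We work in the model of Nguyen and Pallottino (1985), with the following notation :

$G=(N,E)$ = transit network, with $m=|E|$;

$t$ = destination, reachable from every node;

$N^B$ = set of stop nodes, whose outgoing arcs are boarding arcs;

$\phi_e>0$ = frequency of boarding arc $e$;

$b>0$ = weight of waiting time;

$C(X)$ = vector of positive arc costs at arc flow $X$;

$X^*,U^*$ = arc flow and total waiting cost of an equilibrium;

$c=C(X^*)$ ; $\quad\Lambda=1+\ln m$.

**Definition 1** - An *option* at a node $i\ne t$ is a nonempty set $a$ of arcs leaving $i$, consisting of a single arc when $i\notin N^B$. At a stop, its shares and waiting cost are

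$$\pi_{ea}=\phi_e\Big/\sum_{f\in a}\phi_f\quad(e\in a),\qquad w_a=b\Big/\sum_{f\in a}\phi_f .$$

At other nodes $\pi_{ea}=1$ for $e\in a$, and $w_a=0$. In both cases $\pi_{ea}=0$ for $e\notin a$.

A hyperpath (h-path) $p$ from $s$ to $t$ is an acyclic union of paths from $s$ to $t$ in which the arcs leaving each node $i\neq t$ form an option $a(i)$. Its node and arc utilization rates satisfy

$$\beta_{sp}=1,\qquad \alpha_{ep}=\beta_{ip}\pi_{e,a(i)}\ \ (e\text{ leaving }i),\qquad \beta_{jp}=\sum_{e\text{ into }j}\alpha_{ep}\ \ (j\ne s), \tag{1}$$

and its cost is $f_p=\sum_e\alpha_{ep}c_e+\sum_{i\neq t}\beta_{ip}w_{a(i)}$. The word *shortest* always refers to the costs $c$. An equilibrium uses only shortest h-paths.

The demand is divided into parties. Party $k$ has origin $s_k$ and size $g_k$, with $0<g_k\le d$. A party may be one passenger or the entire demand of a zone.

**Definition 2** - An *unsplit assignment* gives each party $k$ one shortest h-path $p_k$ from $s_k$ to $t$. Its arc flows are $\hat x_e=\sum_k g_k\alpha_{ep_k}$, and its *error* on arc $e$ is $\hat x_e-x^*_e$.

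Like $X^*$, the vector $\hat X$ is an average over vehicle arrivals. All probabilities below concern only the choice of the h-paths.

By Theorem 6 of Nguyen and Pallottino (1985), the shortest h-path lengths satisfy $S_t=0$ and

$$S_i=\min_{a\text{ at }i}\Big\{w_a+\sum_{e=(i,j)\in a}\pi_{ea}(c_e+S_j)\Big\}. \tag{2}$$

An option attaining the minimum is called *tight*. For a set $A$ of options, $A_i$ denotes those at node $i$.

**Definition 3** - An *option flow* on $A$ is a vector $z=(y,x)\ge0$, indexed by $A\cup E$, such that

$$x_e=\sum_{a\in A}\pi_{ea}y_a\quad(e\in E),\qquad \sum_{a\in A_i}y_a=\sum_{e\text{ into }i}x_e+\sum_{k:\,s_k=i}g_k\quad(i\ne t). \tag{3}$$

A *circulation* is a vector of arbitrary signs satisfying (3) with all demands zero.

**Theorem 1** - An h-path is shortest if and only if all its options are tight. The arcs of the tight options contain no directed cycle. There are a set $A$ of at most $m$ tight options and an option flow $z^*=(y^*,X^*)$ on $A$ with $y^*>0$.

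We fix such $A$ and $z^*$, and discard the nodes and arcs which carry no flow. Let $R=A\cup E$, so that $|R|\le 2m$.

A *selection* $\sigma$ picks one option $\sigma(i)\in A_i$ at every node $i\neq t$. It describes a family of mergeable h-paths, one from each node. Write $\mathbf 1_\rho$ for the unit vector of $\rho\in R$. Let $P$ be the $R\times R$ matrix with columns

$$P\mathbf 1_a=\sum_e\pi_{ea}\mathbf 1_e,\qquad P\mathbf 1_{(i,j)}=\mathbf 1_{\sigma(j)}\ \ (j\ne t),\qquad P\mathbf 1_{(i,t)}=0 .$$

By acyclicity, $P$ is nilpotent.

**Definition 4** - The *switching vector* of an option $a\in A_i$, $a\ne\sigma(i)$, is

$$v_a=(I-P)^{-1}(\mathbf 1_a-\mathbf 1_{\sigma(i)}). \tag{4}$$

It is the change in flows when one unit at node $i$ takes $a$ instead of $\sigma(i)$ and follows $\sigma$ afterwards. It is a circulation, its $a$-coordinate is 1, and it vanishes on the other unselected options.

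In a road network the switching vectors are the fundamental cycles of a tree, and they form a totally unimodular matrix. In a transit network the integrality of the minors is lost, but the bound on their size survives.

**Theorem 2** - Every minor of the matrix formed by the switching vectors of one selection lies in $[-1,1]$.

For weights $\mu\ge0$ on $R$, put $|\mu|=\sum_\rho\mu_\rho$ and $\|u\|_\mu^2=\sum_\rho\mu_\rho u_\rho^2$.

**Theorem 3** - Let $v_1,\dots,v_q$ be the switching vectors of distinct options for one selection, in any order. Let $\ell_r$ be the $\|\cdot\|_\mu$-distance from $v_r$ to the span of $v_{r+1},\dots,v_q$. Then

$$\sum_{r=1}^q\ell_r^2\le 3\Lambda|\mu|. \tag{5}$$

## 3. AN UNAVOIDABLE ERROR : AN APPLICATION OF THE HAAR SYSTEM

Let $n=2^h$ with $h\ge1$. The network has one origin $s$, a walking arc $(s,t)$, and two walking corridors running in opposite directions :

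$$0'\to1'\to\dots\to n'\to t,\qquad n''\to(n-1)''\to\dots\to0''\to t .$$

Consider the $n-1$ dyadic intervals $D=[l,r]$ of $[0,n]$ having length at least 2. For each of them add a stop $D$ and a walking arc $(s,D)$. Three lines, each represented by one boarding arc, leave this stop. Two have frequency 1 and lead to $l'$ and $r'$. The third has frequency 2 and leads to $o''$, where $o=(l+r)/2$. The network has $m=6n-1$ arcs.

The demand consists of $n(M+\frac12)$ individual passengers, where $M\ge0$ is any integer. Thus $d=1$.

**Theorem 4** - There are positive, separable, strictly increasing affine costs on this network for which $X^*$ is unique and

1) every unsplit assignment has an arc with $\hat x_e-x_e^*\ge h/20$;

2) every random unsplit assignment has an arc with $\mathbb E(\hat x_e-x^*_e)^2\ge h/256$.

The equilibrium sends $M+\frac12$ passengers to each stop, so an error of at least one half is made there. The proportional boarding rule turns these errors into mutually orthogonal patterns on the corridors, which cannot cancel one another.

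## 4. COMPUTING UNSPLIT ASSIGNMENTS

To describe the algorithm we scale the flows so that $d=1$. The options are processed one at a time. The flow on the current option, called the *pivot*, is moved to a value which whole parties can realize, and the later options absorb the change as cheaply as possible.

The price of a change is measured with positive weights $\mu$ on $R$. These may be raised after each move, as a function of the past. They are never lowered and stay below a fixed bound.

**Basic rounding algorithm**

*Step 1 (Initialization)* - Set $z=z^*$. List the options of $A$ node by node, in a topological order of the nodes ending at $t$. The first option is the pivot.

*Step 2 (Attainable values)* - Let $a\in A_i$ be the pivot. The *load* of party $k$ at $i$ is $g_k$ times its utilization rate of $i$, computed by (1) from the options it has already received. List the parties which have positive load at $i$ and no option there yet. Let $0=L_0<L_1<\dots<L_\nu$ be the partial sums of their loads. If $y_a$ is one of these sums, go to step 4. Otherwise let $L^-<y_a<L^+$ be the two consecutive sums enclosing it.

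*Step 3 (Moves)* - Repeat the following until $y_a\in\{L^-,L^+\}$.

3.1 Call an option *free* if it comes after the pivot and has positive flow. Find the circulation $u$ which minimizes $\|u\|_\mu^2$, subject to $u_a=1$ and to $u_{a'}=0$ for every other option $a'$ that is not free.

3.2 Let $\delta^+$ and $\delta^-$ be the largest numbers not exceeding $1/\|u\|_\infty$ for which $z+\delta^+u$ and $z-\delta^-u$ are nonnegative and have $a$-coordinate in $[L^-,L^+]$.

3.3 Choose $\delta\in\{\delta^+,-\delta^-\}$ at random with mean zero, and replace $z$ by $z+\delta u$.

*Step 4 (Assignment)* - Now $y_a=L_j$ for some $j$. Give option $a$ to the first $j$ listed parties. If $a$ is the last option, terminate. Otherwise make the next option the pivot and return to step 2.

Let $\delta_n$ be the step taken at the $n$-th move, $\eta_n$ the minimum found in step 3.1 for that move, and $\bar\mu$ the final weights.

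**Theorem 5** - The algorithm makes a finite expected number of moves and returns an unsplit assignment whose arc flows are the final $x$. The successive vectors $z$ form a bounded martingale, and

$$\mathbb E\sum_n\delta_n^2\eta_n\le\tfrac34\Lambda\,\mathbb E|\bar\mu|. \tag{6}$$

The main point of the proof is that options are lost as their flows reach zero, so no selection fixed in advance need remain usable. The selection made of the longest surviving option at each node is usable throughout. The algorithm does not need to know it, since step 3.1 makes no reference to a selection.

Constant weights give the first upper bound. We return to a general $d$.

**Theorem 6** - For one destination, positive costs and parties of size at most $d$, there is a random unsplit assignment with expected total waiting cost $U^*$ such that

$$\mathbb E\,\hat x_e=x_e^*,\qquad \operatorname{Var}\hat x_e\le\tfrac34(1+\ln m)\,d^2,\qquad\text{for all }e\in E. \tag{7}$$

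To control all arcs in a single outcome, we let the weight of a coordinate grow exponentially with the largest error it has reached. Growing exponential weights are borrowed from on-line load balancing (Aspnes, Azar, Fiat, Plotkin and Waarts, 1997).

**Theorem 7** - Under the assumptions of Theorem 6, there is an unsplit assignment with

$$|\hat x_e-x_e^*|\le B:=d\sqrt{12(1+\ln m)}\,\ln(64m),\qquad\text{for all }e\in E. \tag{8}$$

Moreover, $X^*$ is a convex combination of arc flows of unsplit assignments whose errors are all at most $2B$ in absolute value.

The proof shows that an assignment satisfying (8) is found in an expected $O(m^2)$ moves, each of which solves a least squares problem. The h-paths are never enumerated.

When the parties are small, the rounding can be carried out without exhausting any option. The directions can then be fixed beforehand, as in the nearest plane method of Babai (1986).

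**Theorem 8** - Under the assumptions of Theorem 6, suppose also that $y_a^*\ge2(1+\ln m)d$ for every $a\in A$. Then there is an unsplit assignment with

$$|\hat x_e-x_e^*|\le2(1+\ln m)\,d,\qquad\text{for all }e\in E. \tag{9}$$

Any given equilibrium satisfies this hypothesis once its demand is divided finely enough. The network of section 3 satisfies it for large $M$, so the order of (9) cannot be improved.

The upper bounds use only the fact that the flow to $t$ follows shortest h-paths for positive costs. In an equilibrium with $r$ destinations they may therefore be applied to each destination independently, which multiplies the bounds in (7)-(9) by at most $r$.

## CONCLUSION

Road and transit equilibria have the same formulation but differ in their integrality. With one destination and individual travellers, a road equilibrium can be reproduced without bias and with variance at most $1/4$ on every arc. For a transit equilibrium the corresponding worst case has order exactly $\log m$. It does not grow with the demand, and it does not depend on the frequencies.

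The largest error also has worst-case order $d\log m$ when the parties are small. For parties of arbitrary size we have only placed it between $d\log m$ and $d\log^{3/2}m$, and its exact order remains open.

## Appendix A

In the proofs of Theorems 5 to 8 we take $d=1$ and write $Z=z-z^*$. A *phase* is a nonempty sequence consisting of all the moves made with one pivot.

**Theorem 1** - Shortest h-paths are those made of tight options, the tight options are acyclic, and $X^*$ is carried by at most $m$ of them.

*Proof* - For an option $a$ at $i$, let $r_a\ge0$ be the expression in braces in (2) minus $S_i$. Multiply $r_{a(i)}$ by $\beta_{ip}$ and sum over the nodes $i\ne t$ of an h-path $p$ from $s$. By (1), the terms $S_j$ with $j\ne s$ cancel, leaving

$$f_p=S_s+\sum_i\beta_{ip}\,r_{a(i)} .$$

Since $\beta_{ip}>0$ at every node of $p$, the first assertion follows.

Let $a$ be tight and $e=(i,j)\in a$. We claim that $c_e+S_j\le S_i$. This is clear if $a=\{e\}$. Otherwise $i$ is a stop, and tightness reads

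$$b+\sum_{f=(i,j')\in a}\phi_f\,(c_f+S_{j'}-S_i)=0 .$$

If the term of $e$ were positive, removing $e$ would give $r_{a-\{e\}}<0$, which is impossible. As $c_e>0$, the labels $S$ strictly decrease along the arcs of tight options. This proves the second assertion.

For each option $a$ at $i$, let $y_a$ be the sum, over the equilibrium h-paths $p$ using $a$, of the flow on $p$ times $\beta_{ip}$. By (1), $(y,X^*)$ is an option flow on the tight options. At node $i$, the vector of flows on the outgoing arcs is thus a nonnegative combination of the vectors $(\pi_{ea})_e$. By Carathéodory's theorem for cones, it is a positive combination of at most as many of them as there are outgoing arcs. Each of these vectors has coordinate sum 1, so the sum of the coefficients is unchanged and (3) still holds. Doing this at every node leaves at most $m$ options. ∎

**Theorem 2** - The minors of the switching vectors of a selection lie in $[-1,1]$.

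*Proof* - Any $k$ switching vectors form a matrix $V=(I-P)^{-1}T$, where the columns of $T$ have the form $\mathbf 1_a-\mathbf 1_{\sigma(i)}$. Let $J\subseteq R$ have $k$ elements, and let $I_J$ consist of the corresponding rows of the identity. Since $\det(I-P)=1$, the Schur complement formula gives

$$|\det(I_JV)|=\left|\det\begin{pmatrix}I-P&T\\ I_J&0\end{pmatrix}\right| .$$

Expanding along the last $k$ rows leaves a square matrix made of columns of $I-P$ and of $T$.

Each such column is a convex combination of vectors with one entry $+1$, at most one entry $-1$, and zeros elsewhere. This is immediate except for the column of an option $a$ in $I-P$, which equals $\sum_e\pi_{ea}(\mathbf 1_a-\mathbf 1_e)$. A square matrix of such vectors is a submatrix of a node-arc incidence matrix, so its determinant is $0$ or $\pm1$. Multilinearity of the determinant completes the proof. (This last step is a case of an inequality of Schinzel, 1978.) ∎

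**Theorem 3** - $\sum_r\ell_r^2\le3\Lambda|\mu|$.

*Proof* - Let $F\subseteq\{1,\dots,q\}$ have $k$ elements, and let $V$ have the columns $v_r$, $r\in F$. Their Gram determinant is the product of the squared distances from each of them to the span of the later ones in $F$. Each such distance is at least $\ell_r$. By the Cauchy-Binet formula and Theorem 2,

$$\prod_{r\in F}\ell_r^2\le\sum_{|J|=k}\det(I_JV)^2\prod_{\rho\in J}\mu_\rho\le\frac{|\mu|^k}{k!}\le\Big(\frac{3|\mu|}{k}\Big)^k .$$

Take for $F$ the indices of the $k$ largest distances. It follows that the $k$-th largest $\ell_r^2$ is at most $3|\mu|/k$. Summing over $k\le q\le m$ gives (5). ∎

**Theorem 4** - In the network of section 3, an overload of $h/20$ and a mean square error of $h/256$ cannot be avoided.

*Proof* - We first choose the vector $c$. Give cost 1 to the corridor arcs and to the arcs $(s,D)$. Then $S_{j'}=n+1-j$ and $S_{j''}=j+1$. Give a line ending at node $j$ the positive cost $n+2-S_j$. All three lines at a stop then offer the same remaining cost $n+2$. The only tight option there is the full set, with waiting cost $b/4$. Finally give $(s,t)$ the cost $n+3+b/4$.

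There are exactly $n$ shortest h-paths from $s$ : the arc $(s,t)$, and one h-path through each stop. Let $X^*$ be obtained by sending $M+\frac12$ along each of them, and put

$$C_e(X)=c_e\,(1+x_e)/(1+x_e^*).$$

Then $C(X^*)=c$, so $X^*$ is an equilibrium arc flow. It is the only one because $C$ is strictly monotone (Nguyen and Pallottino, 1985, Theorem 4).

Consider an unsplit assignment. Let $\varepsilon_D$ be its error on $(s,D)$ and $\varepsilon_0$ its error on $(s,t)$. The flows on these arcs are integers with the prescribed total, so

$$|\varepsilon_D|\ge\tfrac12,\qquad \varepsilon_0=-\sum_D\varepsilon_D .$$

For $0\le j<n$, let $\xi'_j$ be the error on the arc from $j'$ to $(j+1)'$, and $\xi''_j$ the error on the arc from $(j+1)''$ to $j''$. Write $[\,\cdot\,]$ for the indicator of a condition, and $l,o,r$ for the left end, midpoint and right end of $D$. Then

$$\xi_j'=\tfrac14\sum_D\varepsilon_D\big([l\le j]+[r\le j]\big),\qquad \xi_j''=\tfrac12\sum_D\varepsilon_D\big(1-[o\le j]\big).$$

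Consequently

$$\xi_j'+\xi_j''+\tfrac12\varepsilon_0=\tfrac14\sum_D\varepsilon_D\,\chi_D(j), \tag{A.1}$$

where $\chi_D$ is the Haar function, equal to $1$ for $l\le j<o$, to $-1$ for $o\le j<r$, and to $0$ elsewhere.

Start at $D=[0,n]$. Pass to the left half when $\varepsilon_D>0$ and to the right half otherwise, until a unit interval $[j,j+1]$ is reached. For this $j$, the sum in (A.1) has $h$ nonzero terms, each equal to $|\varepsilon_D|$. The right side is therefore at least $h/8$. Hence one of $\xi'_j,\xi''_j,\varepsilon_0$ is at least $h/20$, which proves 1).

The functions $\chi_D$ are orthogonal to each other and to the constants, and their squared norms sum to $nh$. By (A.1),

$$2\sum_j\big((\xi_j')^2+(\xi_j'')^2\big)\ge\sum_j(\xi_j'+\xi_j'')^2\ge\frac{nh}{64}.$$

The average squared error over these $2n$ arcs is thus at least $h/256$ for every unsplit assignment. Taking expectations proves 2). ∎

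**Theorem 5** - The algorithm is valid, and $\mathbb E\sum_n\delta_n^2\eta_n\le\frac34\Lambda\,\mathbb E|\bar\mu|$.

*Proof* - We proceed in five parts.

a) *The invariant.* We show that $z$ is always an option flow, and that the flow on each processed option equals the total load of the parties which received it. Moves preserve both properties, since they add circulations that vanish on processed options.

Let $a\in A_i$ be the pivot. All options at earlier nodes have been processed. By (1) and (3), the total flow on $A_i$ equals the total load at $i$. Subtracting the processed options of $A_i$ gives

$$L_\nu=\sum\{y_{a'}:\ a'\in A_i\text{ not yet processed}\}. \tag{A.2}$$

So $0\le y_a\le L_\nu$, step 2 is well defined, and step 4 preserves the invariant. For the last option at $i$ we have $y_a=L_\nu$, so every party reaching $i$ receives an option there.

On termination, the options received by a party form an h-path from its origin to $t$. It is shortest by Theorem 1, and the invariant shows that $\hat X$ is the final $x$.

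b) *Existence of a direction.* Consider a move with pivot $a\in A_i$. Call a selection *usable* for this move if it picks a free option at every node which has one. We claim that for a usable $\sigma$, we have $a\neq\sigma(i)$ and $v_a$ is feasible in step 3.1.

Since $0<y_a<L_\nu$, (A.2) shows that $i$ has a free option. Hence $\sigma(i)$ is free. Now suppose that $a'$ is the pivot or a free option, and that one of its arcs enters a node $j\ne t$. This arc has positive flow, so some option at $j$ has positive flow. That option is free, because $j$ comes after $i$. Hence $\sigma(j)$ is free.

By induction, every option reached from $a$ or $\sigma(i)$ under positive powers of $P$ is free. The claim follows from $(I-P)^{-1}=\sum_{r\geq 0}P^r$.

Step 3.1 is therefore feasible. The entries of $v_a$ lie in $[-1,1]$ by Theorem 2, so

$$\|u\|_\mu^2\le|\mu|. \tag{A.3}$$

Also $\delta^\pm>0$, since the free options have positive flow and $L^-<y_a<L^+$.

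c) *Termination.* An option with zero flow is never changed. It is not free, and if it becomes the pivot no move is made. The set of free options therefore only shrinks during the run.

Let $\psi_n$ and $\psi_n'$ be the values of $(y_a-L^-)(L^+-y_a)$ before and after move $n$. Loads are at most 1, so both lie in $[0,\frac14]$. Since $u_a=1$ and $\delta_n$ has conditional mean zero,

$$\mathbb E[\psi_n-\psi'_n\mid\text{past}]=\mathbb E[\delta_n^2\mid\text{past}]. \tag{A.4}$$

The expected sum of the $\delta_n^2$ for any one pivot is thus at most $\frac14$.

By (A.3) and the bounds on the weights, $\|u\|_\infty$ is at most a constant $\kappa$. The expected number of moves with $\delta^+=\delta^-=1/\|u\|_\infty$ is then at most $m\kappa^2/4$. In any other move, a shortest of the two steps is taken with probability at least $\frac12$, and it either exhausts a free option or ends the phase. These events occur at most $2m$ times. The expected number of moves is therefore at most

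$$m\kappa^2/4+4m. \tag{A.5}$$

By acyclicity, the coordinates of an option flow lie between zero and the total demand. So $z$ is a bounded martingale.

d) *A bound for every completed run.* Each option is free during an initial segment of the moves, possibly empty. At every node let $\sigma$ pick an option whose segment is longest. This selection is usable for every move of the run.

Let $a_1,\dots,a_q$ be the pivots of the successive phases, and $v_1,\dots,v_q$ their switching vectors for $\sigma$. Let $\eta^{(r)}$ be the value of $\eta_n$ at the last move of phase $r$. By b), $v_r$ is feasible for that move.

For $r'>r$, part b) shows that $v_{r'}$ is nonzero only on arcs, on $a_{r'}$, and on options free during phase $r'$. These options come after $a_r$ and have positive flow in phase $r'$, so they were free at the last move of phase $r$. Every vector in $v_r+\operatorname{span}(v_{r+1},\dots,v_q)$ was therefore feasible for that move. The weights then in force were at most $\bar\mu$. Theorem 3, applied with $\bar\mu$, gives

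$$\sum_r\eta^{(r)}\le3\Lambda|\bar\mu|. \tag{A.6}$$

e) *Expectation.* Within a phase the feasible set shrinks and the weights grow, so $\eta_n$ is nondecreasing. If phase $r$ consists of the moves $n_0,\dots,n_1$, then $\psi'_n=\psi_{n+1}$ for $n_0\le n<n_1$. Summation by parts yields

$$\sum_{n=n_0}^{n_1}\eta_n(\psi_n-\psi_n')=\eta_{n_0}\psi_{n_0}+\sum_{n=n_0+1}^{n_1}(\eta_n-\eta_{n-1})\psi_n-\eta_{n_1}\psi'_{n_1}\le\tfrac14\eta^{(r)}. \tag{A.7}$$

Each $\eta_n$ is bounded and is determined before move $n$, and the number of moves has finite mean. By (A.4),

$$\mathbb E\sum_n\eta_n\delta_n^2=\mathbb E\sum_n\eta_n(\psi_n-\psi'_n).$$

Inequality (6) now follows from (A.7) and (A.6). ∎

**Theorem 6** - There is an unbiased random unsplit assignment with variance at most $\frac34\Lambda$ on every arc.

*Proof* - Run the algorithm with constant weights $\mu>0$. By Theorem 5, $\mathbb E\hat X=X^*$. Martingale increments are orthogonal, so

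$$\sum_e\mu_e\operatorname{Var}\hat x_e\le\mathbb E\|Z\|_\mu^2=\mathbb E\sum_n\delta_n^2\eta_n\le\tfrac34\Lambda|\mu| .$$

There are finitely many unsplit assignments. The distributions on them with mean arc flow $X^*$ form a nonempty polytope $\Gamma$, on which $\operatorname{Var}\hat x_e=\mathbb E(\hat x_e-x_e^*)^2$ is linear. Let the weights tend to any probability vector $\mu$ supported on $E$. By compactness of $\Gamma$,

$$\min_\Gamma\sum_e\mu_e\operatorname{Var}\hat x_e\le\tfrac34\Lambda .$$

The minimax theorem gives one distribution in $\Gamma$ satisfying (7) on every arc.

Finally, any flow on shortest h-paths, with arc flow $X$ and total waiting cost $U$, satisfies $c\cdot X+U=\sum_kg_kS_{s_k}$. Since $\hat X$ has mean $X^*$, the total waiting cost has mean $U^*$. ∎

**Theorem 7** - All errors can be held to $B=\sqrt{12\Lambda}\,\ln(64m)$, and to $2B$ without bias.

*Proof* - Put $\lambda=(12\Lambda)^{-1/2}$. At each moment let $\mu_\rho$ be the largest value reached so far by $\exp(\lambda|Z_\rho|)$. These weights are at least 1, nondecreasing and bounded, so Theorem 5 applies.

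For $|\tau|\le1$, Taylor's formula gives

$$\cosh(\theta+\tau)\le\cosh\theta+\tau\sinh\theta+\tau^2\exp|\theta| .$$

Apply this at every move with $\theta=\lambda Z_\rho$ and $\tau=\lambda\delta u_\rho$. Step 3.2 ensures that $|\tau|\le1$. The linear term has mean zero, and $\exp|\theta|\le\mu_\rho$. Summing over coordinates and moves, and using (6), we obtain at termination

$$\mathbb E\sum_\rho\cosh(\lambda Z_\rho)\le2m+\lambda^2\,\mathbb E\sum_n\delta_n^2\eta_n\le2m+\tfrac1{16}\mathbb E|\bar\mu| .$$

Doob's $L^2$ inequality, applied to the submartingale $\exp(\lambda|Z_\rho|/2)$, gives

$$\mathbb E\bar\mu_\rho\le4\,\mathbb E\exp(\lambda|Z_\rho|)\le8\,\mathbb E\cosh(\lambda Z_\rho).$$

Thus $\mathbb E|\bar\mu|\le16m+\frac12\mathbb E|\bar\mu|$, that is, $\mathbb E|\bar\mu|\le32m$. With probability at least $\frac12$ we have $|\bar\mu|\le64m$. In that case every $|Z_\rho|$ is at most $\ln(64m)/\lambda=B$, which proves (8).

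A run may be restarted as soon as $|\mu|>64m$. Until then $\|u\|_\infty^2\le64m$ by (A.3), so (A.5) bounds the expected total number of moves by $O(m^2)$.

For the second assertion we use Theorem 2.2 of Swamy, Traub, Vargas Koch and Zenklusen (2025), in the following form. Let $Q$ be a polytope and $Q_0\subseteq Q$. Suppose that each $z\in Q$ is within $\ell_\infty$-distance $B$ of a point of $Q_0$ on the minimal face containing $z$. Then, for every $z\in Q$ and every linear function, some point of $Q_0$ within distance $2B$ of $z$ has value at most that of $z$.

Take for $Q$ the option flows on $A$, and for $Q_0$ the finitely many induced by unsplit assignments. The argument above applies to any $z\in Q$ restricted to its support, and it leaves zero flows at zero. The hypothesis therefore holds. It follows that no linear function separates $z^*$ from the points of $Q_0$ within distance $2B$ of it, so $z^*$ lies in their convex hull. ∎

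**Theorem 8** - If $y^*_a\ge2\Lambda$ for all $a\in A$, all errors can be held to $2\Lambda$.

*Proof* - Let $\sigma(i)$ be the last option of $A_i$ in the list. Let $a_1,\dots,a_q$ be the other options in list order, with switching vectors $v_1,\dots,v_q$. We first find vectors $u_r\in v_r+\operatorname{span}(v_{r+1},\dots,v_q)$ such that

$$\sum_r u_{r\rho}^2\le3\Lambda\qquad\text{for every }\rho\in R. \tag{A.8}$$

Consider the set of vectors $\zeta$ satisfying $\zeta_\rho\ge\sum_ru_{r\rho}^2$ for all $\rho$, for some choice of the $u_r$. It is convex, closed and upward closed. If it did not contain the constant vector $3\Lambda$, separation would give weights $\mu\ge0$ with $\sum_r\|u_r\|_\mu^2>3\Lambda|\mu|$ for every choice. This contradicts Theorem 3, and (A.8) follows.

Each $u_r$ is a circulation which equals 1 on $a_r$ and vanishes on all earlier options. Run the algorithm with step 3 replaced, for the pivot $a_r$, by a single mean-zero move along $u_r$ which takes $y_{a_r}$ to $L^-$ or $L^+$. By (A.2), the pivots $\sigma(i)$ need no move. Stop the run as soon as some $|Z_\rho|$ exceeds $2\Lambda$. Until then $y\ge0$ by hypothesis, so part a) of the proof of Theorem 5 remains valid.

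Given the past, the increment of $Z_\rho$ due to $a_r$ has mean zero and lies in an interval of length at most $|u_{r\rho}|$. By (A.8) and the Azuma-Hoeffding inequality for the stopped process,

$$\Pr\big(|Z_\rho|>2\Lambda\big)\le2\exp\Big(-\frac{2(2\Lambda)^2}{3\Lambda}\Big)=2\exp(-8\Lambda/3).$$

There are at most $2m$ coordinates, so the run is stopped with probability at most $4m\exp(-8\Lambda/3)<\frac12$. A run which is not stopped returns an unsplit assignment satisfying (9). ∎
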